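# ON EFFICIENT PLUG-IN ESTIMATION OF SMOOTH FUNCTIONALS AT DENSITIES WITH A RANDOM ROUGH COMPONENT

Claude

*Autonomous unpublished manuscript*

Let $\Lambda$ be a functional on $L_2(\mathbb R)$ whose derivative is Hölder of index $\alpha\in(0,1]$. For densities of smoothness $r$, and under some regularity conditions, an undersmoothed plug-in estimator is known to be efficient if $\alpha(2r-1)>1$, and a corrected estimator if $\alpha>1/(2r)$. For densities with a known bound we construct a randomized density estimator that does not use $\Lambda$. Its plug-in is uniformly efficient under the hypotheses of the first result, and remains efficient when a component of smoothness $r$ with $\alpha>1/(4r)$ is added to the density. The norms of the wavelet blocks of this component are unknown, and efficiency holds for almost all directions of the blocks. For $\alpha<1/(4r)$ there is a functional for which no estimator has this property. For $\alpha(2r-1)<1$ no single density estimator avoids exceptional densities for all $\Lambda$.

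*Key words and phrases:* plug-in estimator, smooth functional, asymptotic efficiency, wavelet blocks, rotation invariance, smoothness threshold.

**Introduction.** Goldstein and Khas'minskii [8] proved that $\Lambda(\hat f_n)$, with $\hat f_n$ an undersmoothed kernel estimator, is efficient when $\alpha(2r-1)>1$. A correction that uses the derivative of $\Lambda$ lowers the requirement to $\alpha>1/(2r)$ [10]. In Gaussian white noise, this second threshold cannot be lowered in the minimax sense [11], [17].

We show that the densities responsible for both thresholds are exceptional. Write the density as the sum of a function as smooth as [8] requires and a rough part of smoothness $r$. Divide the wavelet coefficients of the rough part into blocks, fix the norms of the blocks, and give their directions the uniform distribution. One plug-in estimator is then efficient at almost every bounded density so obtained, provided $\alpha>1/(4r)$. This is half the smoothness needed in [10], and the constant $4$ cannot be improved. When the rough part is absent, the same estimator satisfies the uniform conclusions of [8].

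The estimator gives each high-frequency block approximately its true norm, even when the direction of the block cannot be estimated. It then has nearly the same distribution as the density, so that the nonlinear part of $\Lambda$ produces almost no bias.

**1. Assumptions and notation.** Let $X,X_1,\dots,X_n$ be independent, with density $f$ and distribution $F$ on $\mathbb R$. Let $\mathcal D$ be the set of densities bounded by a known constant $M$. We write $\|\cdot\|$ and $\langle\cdot,\cdot\rangle$ for the norm and inner product of $L_2$, and $\|h\|_f^2=\int h^2f$. For $r=p+\gamma$, with $p$ an integer and $0<\gamma\le1$, the class $W_q^r(L)$ is defined by $\|f^{(p)}(\cdot+y)-f^{(p)}\|_q\le L|y|^\gamma$.

Fix $\alpha\in(0,1]$, put $s=1+\alpha$, and fix positive numbers $r_0,\beta$ with

$$\frac1{2r_0}<\beta<\frac{\alpha}{1+\alpha}.\tag{1}$$

Such a $\beta$ exists exactly when $r_0$ satisfies the condition $\alpha(2r_0-1)>1$ of [8]. The letters $C,c$ denote positive constants that may change from line to line.

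Take compactly supported orthonormal Daubechies wavelets $\psi_{jk}$ with more than $r_0$ continuous derivatives. Let $P_J$, with kernel $K_J$, be the projection on the levels below $J$, and let $Q_J=I-P_J$. We use the standard facts [9]

$$|K_J(x,y)|\le C2^J1\{|x-y|\le C2^{-J}\},\qquad \int K_J(x,y)\,dy=1,\qquad \sum_k|\psi_{jk}|\le C2^{j/2},\tag{2}$$

and the bound $\|Q_Jf\|\le CL2^{-Jr}$ for $f\in W_2^r(L)$ with $\|f\|\le L$ and $r\le r_0$.

A *block* is a pair of integers $B=(j,m)$ with $j\ge2$ and $|m|\le j^2$. To it corresponds the space

$$H_B=\operatorname{span}\{\psi_{jk}:2^jm\le k<2^j(m+1)\},\qquad d_B=\dim H_B=2^j.$$

The projection of $x\in L_2$ on $H_B$ is $x_B$. In sums over blocks, $j$ always denotes the level of $B$. Let the $U_B$ be independent and uniformly distributed on the unit spheres of the spaces $H_B$.

A1. The functional $\Lambda$ is Fréchet differentiable on $L_2$, and its derivative $T(x)=T(x,\cdot)\in L_2$ satisfies $\|T(x)-T(y)\|\le C\|x-y\|^\alpha$.

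A2. The measure $\mu$ on $L_2$ is the law of

$$f=g+\sum_B\rho_BU_B,\tag{3}$$

where the nonrandom function $g$ and amplitudes $\rho_B\ge0$ satisfy, for all $j\geq 2$,

$$\|g\|\le L,\qquad \|Q_jg\|\le L2^{-jr_0},\qquad \sum_m\rho_{(j,m)}^2\le L^22^{-2jr}.$$

We call $\mu$ *admissible* if this holds for some $L$.

A3. The smoothness $r>0$ satisfies $\alpha>1/(4r)$.

A4. The class $\mathcal F$ lies in $\mathcal D\cap W_2^{r_0}(L)$, the variance $\sigma_f^2=\operatorname{Var}_fT(f,X)$ is bounded away from zero on $\mathcal F$, and

$$\sup_{f\in\mathcal F}\|T(f,\cdot+y)-T(f,\cdot)\|_f\to0\quad\text{as }y\to0.$$

Assumption A4 is used only for the uniform statement. It follows, for a suitable $M$, from the hypotheses of [8] with smoothness $r_0$.

We comment on the scope of A2. For $r\le r_0$, every density in $W_2^r$ with exponentially decreasing tails lies in the support of an admissible law. Indeed, take $\rho_B=\|f_B\|$ and $g=f-\sum f_B$; the level $j$ of $g$ then has norm $O(e^{-cj^2})$.

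A function (3) need not be a density, and our assertions concern those that belong to $\mathcal D$. The uniform distribution on a sphere satisfies

$$\mathbf E\langle w,U_B\rangle^2=\|w_B\|^2/d_B,\qquad \mathbf E\exp\langle w,U_B\rangle\le\exp\{\|w\|^2/(2d_B)\}.\tag{4}$$

By (2), (4) and a union bound over the coefficients, there is a constant $C_0$ with

$$\mathbf P\{\|U_B\|_\infty\le C_0\sqrt j\ \text{ for all }B\}\ge1/2.\tag{5}$$

The wavelets have integral zero. Hence $\mu(\mathcal D)\ge1/2$ if $g\in\mathcal D$ and, on the supports of the blocks with $\rho_B>0$, the function $g$ stays at distance at least $C_0\sum_B\sqrt j\rho_B$ from $0$ and $M$.

We now define the estimator. Since A2 becomes weaker as $r$ decreases, under A3 we may and do take $1/(4\alpha)<r\le1/(2\alpha)$. Let $N=2^l$ satisfy $3N\le n<6N$, and put

$$J_0=\lfloor\log_2l\rfloor,\quad J_1=\lfloor\beta l\rfloor,\quad J_2=\Big\lfloor\frac l{2r+1}\Big\rfloor,\quad J_3=\Big\lfloor\frac{2l}{4r+1}\Big\rfloor .$$

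For large $n$, which is all we consider, $2\le J_0<J_1<J_2<J_3<l$. Let $\nu$ be the empirical measure of the whole sample, and let $\nu_1,\nu_2,\nu_3$ be those of three disjoint subsamples of size $N$. Write $P_J\nu=\int K_J(\cdot,y)\,\nu(dy)$ and

$$\Psi_B(y)=\sum_{\psi_{jk}\in H_B}\psi_{jk}(y)\,\psi_{jk}\in H_B .$$

Thus $E_f\Psi_B(X)=f_B$ and $\|\Psi_B(y)\|^2\le Cd_B$.

From the second subsample we estimate the amplitudes:

$$S_B=\frac1{N(N-1)}\sum_{i\ne i'}\langle\Psi_B(X_i),\Psi_B(X_{i'})\rangle,\qquad b_B=l^3d_B^{1/4}N^{-1/2},\qquad\hat\rho_B=(S_B-b_B^2)_+^{1/2}.$$

Let $\tilde f$ be $P_{J_2}\nu_2$ truncated to $[0,M]$. Independently of the data and of each other, generate a two-sided Wiener process $W$ and, for $j\ge J_2$, uniform unit vectors $V_B\in H_B$. With $v=(M+1)/N$, put for $J_1\le j<J_2$

$$Y_B=\int\Psi_B\,d\nu_3+N^{-1/2}\int\Psi_B\sqrt{M+1-\tilde f}\;dW,\qquad a_B=\frac{\hat\rho_B}{(\hat\rho_B^2+vd_B)^{1/2}}.$$

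The stochastic integral makes the noise in $Y_B$ nearly isotropic. The estimator is

$$\hat f_n=P_{J_0}\nu+(P_{J_1}-P_{J_0})\nu_1+\hat h,\qquad \hat h=\sum_{J_1\le j<J_2}a_BY_B+\sum_{J_2\le j<J_3}\hat\rho_BV_B.\tag{6}$$

It uses $\beta,r,M$ and the basis, but not $\Lambda$, $L$, $g$ or the amplitudes. Expectations $E_f$ include the auxiliary randomization. Finally, let

$$R_n(f)=nE_f\Big(\Lambda(\hat f_n)-\Lambda(f)-\int T(f)\,d(\nu-F)\Big)^2 .$$

**2. Main result.**

**Theorem 1.** *Let (1), A1 and A3 hold, and let $\hat f_n$ be given by (6).*

*(i) Under A4, uniformly for $f\in\mathcal F$, we have $R_n(f)\to0$ and*

$$\mathcal L\big(\sqrt n(\Lambda(\hat f_n)-\Lambda(f))\big)\Rightarrow\mathcal N(0,\sigma_f^2),\qquad nE_f\big(\Lambda(\hat f_n)-\Lambda(f)\big)^2\to\sigma_f^2.\tag{7}$$

*(ii) For every $L$ there are $C,c,n_0$ such that, for all $\mu$ satisfying A2 and all $n\ge n_0$,*

$$\int_{\mathcal D}\sup_{n'\ge n}R_{n'}(f)\,\mu(df)\le C\int\|Q_{J_0}T(f)\|^2\mu(df)+Cn^{-c}.\tag{8}$$

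*Consequently, the set of $f\in\mathcal D$ at which $R_n(f)\to0$ or (7) fails has measure zero under every admissible law.*

The right side of (8) tends to zero uniformly over the amplitudes allowed by A2 and over $g$ in any compact subset of $L_2$. This is because the functions (3) then form a relatively compact set and $T$ is continuous.

**Corollary 1.** *At every $f\in\mathcal D$ with $R_n(f)\to0$, the estimator $\Lambda(\hat f_n)$ is regular along all paths $f(1+t\phi)$ with $\phi$ bounded and $E_f\phi(X)=0$, and it attains the nonparametric information bound $\sigma_f^2$.*

Indeed, under $f_n=f(1+n^{-1/2}\phi)$, Le Cam's third lemma shifts the limit law in (7) by $E_fT(f,X)\phi(X)$. By A1 this is also the limit of $\sqrt n(\Lambda(f_n)-\Lambda(f))$. The influence function $T(f)-E_fT(f,X)$ is the efficient one for these paths; see [20, Section 25.3].

The next theorem shows that the constant in A3 is exact and that the exceptional set is needed. Estimators in it may be randomized.

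**Theorem 2.** *Let (1) hold and let $r>0$.*

*(i) If $\alpha<1/(4r)$, there is a functional satisfying A1 with the following property. For every sequence of estimators $\hat\Lambda_n$ there is an admissible $\mu$ such that $\sqrt n(\hat\Lambda_n-\Lambda(f))$ is unbounded in probability for a set of $f\in\mathcal D$ of positive $\mu$-measure.*

*(ii) If $\alpha(2r-1)<1$, then for every sequence of $L_2$-valued estimators $\check f_n$ there are a functional satisfying A1 and a density $f$ such that $\sqrt n(\Lambda(\check f_n)-\Lambda(f))$ is unbounded in probability. The density lies in the support of an admissible law and in $\mathcal D\cap W_2^r(L)\cap W_\infty^r(L)$ for some $L$.*

**Proof of Theorem 1.** By A1, for all $x,y,z\in L_2$,

$$|\Lambda(x+z)-\Lambda(x)-\langle T(y),z\rangle|\le C\|z\|\,(\|z\|+\|x-y\|)^\alpha.\tag{9}$$

Moreover, $T$ is bounded on bounded sets, so $\Lambda$ is Lipschitz on them.

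Fix $\mu$ as in A2. Constants may depend on $L$, but not otherwise on $\mu$ or on $U=(U_B)$. The letter $\lambda$ denotes a factor of the form $Cl^C$. Put

$$u=P_{J_1}f,\qquad h=\sum_{j\ge J_1}\rho_BU_B .$$

Since $\beta r_0>1/2$,

$$\|f-u-h\|=\|Q_{J_1}g\|\le CN^{-1/2-c}.\tag{10}$$

We compare $\hat h$ with an ideal version that has the true amplitudes. For $J_1\le j<J_2$, let the $\xi_B$ be independent standard normal vectors in $H_B$, independent of $U$ and of the vectors $V_B$ already defined. For these blocks put

$$Y_B^*=\rho_BU_B+\sqrt v\,\xi_B,\qquad V_B=Y_B^*/\|Y_B^*\|,$$

and let $h^*=\sum_{j\ge J_1}\rho_BV_B$.

In what follows, $E_f$ is expectation with $U$ fixed, and $\mathbf E$ also averages over $U$. We apply $\mathbf E$ only to functions of $(U,\xi,V)$, which are defined whether or not $f$ is a density. The theorem rests on three lemmas and a preliminary bound.

**Lemma 1.** *If $f\in\mathcal D$, then*

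$$NE_f\Big(\Lambda(\hat f_n)-\Lambda(u+\hat h)-\int T(f)\,d(\nu-F)\Big)^2\le C\big(\|Q_{J_0}T(f)\|_f^2+\|Q_{J_1}T(f)\|_f^2+N^{-c}\big).$$

**Lemma 2.** *There is a function $\Delta_l'(U)\ge0$ with $\mathbf E\Delta'_l\le CN^{-c}$ such that, whenever $f\in\mathcal D$, the $\xi_B$ can be coupled with the data so that*

$$NE_f\big(\Lambda(u+\hat h)-\Lambda(u+h^*)\big)^2\le C\|Q_{J_1}T(f)\|^2+\Delta_l'.$$

**Lemma 3.** *Let $\tau(x)=\min(x,1/x)$, with $\tau(0)=0$. There is a function $\Delta''_l(U)\ge0$ such that*

$$NE_f\big(\Lambda(u+h^*)-\Lambda(u+h)\big)^2\le C\|Q_{J_1}T(f)\|^2+\Delta''_l$$

*and*

$$\mathbf E\Delta_l''\le CN^{-c}+C\sum_{j\ge J_1}\tau(N\rho_B^2/d_B)\,\mathbf E\|T(f)_B\|^2 .$$

For the preliminary bound put

$$\varepsilon=N^{-r/(2r+1)},\qquad\eta=N^{-2r/(4r+1)},\qquad \delta_B=\frac{b_B^2}{\rho_B+b_B}+\frac{l^2}{\sqrt N}\quad(J_1\le j<J_3).$$

There are at most $\lambda$ blocks with $j<J_3$. For $J_1\le j<J_3$ we have $\delta_B\le2b_B\le\lambda\eta$. Also $\eta\le\varepsilon$, $2^{J_2}/N\le\varepsilon^2$ and $2^{-J_2r}\le C\varepsilon$. Assumption A3 gives

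$$\eta^s\le N^{-1/2-c},\qquad\varepsilon^{2+\alpha}\le N^{-1/2-c}.\tag{11}$$

The first inequality amounts to $4r\alpha>1$. The second amounts to $2r+2r\alpha>1$, which follows because $\alpha\le1$. Finally, write $\hat f_n=u+\hat h+Z_0+Z_1$, where

$$Z_0=P_{J_0}(\nu-F),\qquad Z_1=(P_{J_1}-P_{J_0})(\nu_1-F).$$

**Proposition 1.** *Let $f\in\mathcal D$. Outside an event of probability at most $\lambda e^{-l^2}$, the following hold.*

*(a) $\|Z_0\|\le\lambda N^{-1/2}$, $\|Z_1\|\le\lambda N^{(\beta-1)/2}$, and $\|Y_B-\rho_BU_B\|\le\lambda\varepsilon$ for $J_1\le j<J_2$.*

*(b) For $J_1\le j<J_3$ we have $|\hat\rho_B-\rho_B|\le C\delta_B$, and $\hat\rho_B=0$ if $\rho_B=0$.*

*(c) $\|u+\hat h-f\|\le\lambda\varepsilon$.*

We first deduce the theorem. For (i), take $g=f$ and all $\rho_B=0$. Then A2 holds with a constant common to all $f\in\mathcal F$. By Proposition 1, $\hat h=0$ outside an event of probability $\lambda e^{-l^2}$. This event is negligible in mean square, as explained after the proof of the proposition. Hence (10) and Lemma 1 give

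$$R_n(f)\le C\big(\|Q_{J_0}T(f)\|_f^2+\|Q_{J_1}T(f)\|_f^2+N^{-c}\big).$$

By (2), Minkowski's inequality and A4,

$$\|Q_JT(f)\|_f\le C\sup_{|y|\le C2^{-J}}\|T(f,\cdot+y)-T(f,\cdot)\|_f\to0$$

uniformly on $\mathcal F$. So $R_n\to0$ uniformly. Since also $|P_JT(f)|\le C2^{J/2}$, the variables $T^2(f,X)$ are uniformly integrable. Lindeberg's theorem now gives the first relation in (7) uniformly. The second follows from the triangle inequality in mean square.

For (ii), the lemmas and (10) give, for $f\in\mathcal D$ and every $n$ with $3N\le n<6N$,

$$R_n(f)\le C\big(\|Q_{J_0}T(f)\|^2+N^{-c}+\Delta_l'+\Delta_l''\big).$$

The first two terms do not increase with $l$. We bound the supremum of the last two over $l'\ge l$ by their sum. Since $\sum_{l'}\tau(2^{l'}x)\le4$ for every $x\ge0$,

$$\sum_{l'\ge l}\mathbf E(\Delta'_{l'}+\Delta''_{l'})\le CN^{-c}+C\,\mathbf E\|Q_{J_1}T(f)\|^2 .$$

This proves (8). The right side of (8) tends to zero by dominated convergence, and the integrand on the left decreases with $n$. Hence $R_n(f)\to0$ for $\mu$-almost all $f\in\mathcal D$, and (7) follows at each such $f$.

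**Proof of Proposition 1.** Consider an average of at least $N$ independent centered vectors in a Hilbert space, each of norm at most $A$. By the bounded differences inequality, its norm exceeds $3lA/\sqrt N$ with probability at most $e^{-l^2}$. This applies to $Z_0$, to $Z_1$ and to $\int\Psi_B\,d(\nu_3-F)$. Given $\tilde f$, the second term of $Y_B$ is Gaussian with covariance at most $vI$, so its norm is at most $Cl\sqrt{d_B/N}$ outside an event of the same probability. Since $\|g_B\|\le N^{-1/2}$ by (10), assertion (a) follows.

For (b), put $\kappa(x,y)=\langle\Psi_B(x)-f_B,\Psi_B(y)-f_B\rangle$. Then

$$S_B-\|f_B\|^2=2\int f_B\,d(\nu_2-F)+\frac1{N(N-1)}\sum_{i\ne i'}\kappa(X_i,X_{i'}).$$

We use the following consequence of [7, Proposition 2.4 and Section 2.5]. If a symmetric kernel satisfies $E\kappa(x,X)=0$, $|\kappa|\le A$ and $E\kappa^2(x,X)\le D^2$ for all $x$, then

$$P\Big\{\Big|\sum_{i\ne i'}\kappa(X_i,X_{i'})\Big|>Ct^2(ND+A)\Big\}\le Ce^{-t},\qquad t\ge1.$$

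Here we may take $A=Cd_B$ and $D^2=M\sup_x\|\Psi_B(x)-f_B\|^2\le Cd_B$.

To the linear term we apply Bernstein's inequality, with variance at most $M\|f_B\|^2$ and with $|f_B|\le C\sqrt{d_B}\|f_B\|$. Take $t=l^2$, and recall that $d_B\le N$ and $|\,\|f_B\|-\rho_B|\le N^{-1/2}$. For large $l$, outside an event of probability $Ce^{-l^2}$,

$$|S_B-\rho_B^2|\le\frac{Cl^2\rho_B}{\sqrt N}+\frac{Cl^4\sqrt{d_B}}N\le\frac{Cl^2\rho_B}{\sqrt N}+b_B^2 .$$

If $\rho_B=0$, this gives $\hat\rho_B=0$. In general it gives $|\hat\rho_B^2-\rho_B^2|\le2b_B^2+Cl^2\rho_BN^{-1/2}$. Divide by $\rho_B$ when $\rho_B\ge b_B$, and take the square root when $\rho_B<b_B$. This proves (b).

For (c), note that $0\le a_B\le1$ and $(1-a_B)\hat\rho_B\le\sqrt{vd_B}$. Hence, for $J_1\le j<J_2$,

$$\|a_BY_B-\rho_BU_B\|\le\|Y_B-\rho_BU_B\|+\sqrt{vd_B}+C\delta_B\le\lambda\varepsilon .$$

The part of $h$ on the levels $j\ge J_2$ has norm at most $C\varepsilon$. By (b), the corresponding part of $\hat h$ has norm at most $\lambda\varepsilon$. Together with (10) this proves (c). $\square$

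All random functions that we substitute in $\Lambda$ have norms whose moments grow at most polynomially in $N$; for $\hat h$, use $S_B\le Cd_B$ and $a_B\le1$. The functional $\Lambda$ grows at most quadratically. By the Cauchy–Schwarz inequality, an event of probability $\lambda e^{-l^2}$ therefore contributes $O(N^{-2})$ to the mean square of each increment of $\Lambda$ and each remainder (9) that we consider. We disregard such events when bounding these quantities.

**Proof of Lemma 1.** We apply (9) twice, using Proposition 1:

$$\Lambda(\hat f_n)-\Lambda(u+\hat h+Z_1)=\langle T(f),Z_0\rangle+O(N^{-1/2-c}),$$

$$\Lambda(u+\hat h+Z_1)-\Lambda(u+\hat h)=\langle T(u+\hat h),Z_1\rangle+O(\lambda N^{s(\beta-1)/2}).$$

By (1), the last remainder is also $O(N^{-1/2-c})$. The function $Z_1$ is independent of $\hat h$, and $E_f\langle w,Z_1\rangle^2\le M\|w\|^2/N$ for fixed $w$. So replacing $T(u+\hat h)$ by $T(f)$ costs at most $\lambda\varepsilon^{2\alpha}/N$ in mean square. Finally, with $T=T(f)$,

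$$\langle T,Z_0+Z_1\rangle-\int T\,d(\nu-F)=-\int Q_{J_0}T\,d(\nu-F)+\int(Q_{J_0}T-Q_{J_1}T)\,d(\nu_1-F).$$

The variances of these two terms give the stated bound. $\square$

**Proof of Lemma 2.** We first construct the coupling. Zhai [21, Theorem 1.1] proved the following for $N$ independent, identically distributed, centered vectors in $\mathbb R^d$ of norm at most $A$. Their sum divided by $\sqrt N$ is within quadratic Wasserstein distance $5\sqrt d\,A(1+\log N)/\sqrt N$ of the centered normal law with the same covariance.

Let $H$ be the sum of the spaces $H_B$ with $J_1\le j<J_2$. Let $\Psi,Y,Y^*,\xi,f_H$ denote the corresponding sums over blocks. Then $\dim H\le\lambda2^{J_2}$ and $\|\Psi(y)\|^2\le C2^{J_2}$. So the third subsample can be coupled with a centered Gaussian vector $G\in H$, having the covariance of $\Psi(X)$, in such a way that

$$E_f\Big\|\int\Psi\,d(\nu_3-F)-N^{-1/2}G\Big\|^2\le\lambda\varepsilon^4 .$$

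We make this coupling independently of the other observations, of $W$, and of the $V_B$ with $j\ge J_2$. With a further independent standard normal variable $\zeta$, define $\xi$ by

$$\sqrt{M+1}\,\xi=G+\zeta f_H+\int\Psi\sqrt{M+1-f}\;dW .$$

For $w\in H$, the inner product of the right side with $w$ has variance

$$\int w^2f+\int w^2(M+1-f)=(M+1)\|w\|^2.$$

Thus $\xi$ is standard normal, as required, and it is independent of the second subsample.

We have $E_f\|\tilde f-f\|^2\le C2^{J_2}/N+\|Q_{J_2}f\|^2\le C\varepsilon^2$, and the square root is Lipschitz on $[1,\infty)$. So replacing $\tilde f$ by $f$ in $Y$ costs at most $C\varepsilon^4$ in mean square. The terms $N^{-1/2}\zeta f_H$ and $\sum g_B$ cost at most $C/N$. Hence

$$E_f\|Y-Y^*\|^2\le\lambda\varepsilon^4+C/N.\tag{12}$$

By Gaussian concentration, outside an event of probability $\lambda e^{-l^2}$ we also have

$$\sqrt v\,\|\xi_B\|\le\lambda\varepsilon,\qquad\big|\,\|Y_B^*\|-(\rho_B^2+vd_B)^{1/2}\big|\le ClN^{-1/2}\qquad(J_1\le j<J_2).\tag{13}$$

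Next we replace $Y$ by $Y^*$. Let $h'$ be obtained from $\hat h$ by this replacement, and put $z=h'-\hat h$. Then $\|z\|\le\|Y-Y^*\|$, and the latter is at most $\lambda\varepsilon$ by Proposition 1(a) and (13). By (9) and Proposition 1(c),

$$|\Lambda(u+h')-\Lambda(u+\hat h)-\langle T(f),z\rangle|\le\lambda\varepsilon^\alpha\|Y-Y^*\|.$$

By (11) and (12), the right side has mean square $O(N^{-1-c})$.

For the linear term, put $w=\sum_{J_1\le j<J_2}a_BT(f)_B$, so that $\|w\|\le\|Q_{J_1}T(f)\|$. Then

$$\langle T(f),z\rangle=\sqrt v\,\langle w,\xi\rangle-\int w\,d(\nu_3-F)-N^{-1/2}\int w\sqrt{M+1-\tilde f}\,dW-\langle w,Q_{J_1}g\rangle .$$

Given the second subsample, $w$ and $\tilde f$ are fixed, and each of the four terms has mean square at most $C\|w\|^2/N$. Therefore

$$NE_f\big(\Lambda(u+\hat h)-\Lambda(u+h')\big)^2\le C\|Q_{J_1}T(f)\|^2+CN^{-c}.\tag{14}$$

It remains to correct the amplitudes. We have $h'=\sum_{j\ge J_1}\rho_B'V_B$, where $\rho'_B$ equals $a_B\|Y_B^*\|$ for $j<J_2$, equals $\hat\rho_B$ for $J_2\le j<J_3$, and vanishes for $j\ge J_3$. For $j<J_2$, (13) gives

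$$|\rho_B'-\hat\rho_B|=a_B\big|\,\|Y_B^*\|-(\hat\rho_B^2+vd_B)^{1/2}\big|\le ClN^{-1/2}+|\hat\rho_B-\rho_B| .$$

Put $\delta_B=\rho_B$ for $j\ge J_3$. Then $|\rho'_B-\rho_B|\le C\delta_B$ for all $j\ge J_1$, and $\sum\delta_B^2\le\lambda\eta^2$. By (9) with $x=y=u+h^*$,

$$|\Lambda(u+h')-\Lambda(u+h^*)|\le C\Omega+\lambda\eta^s,\qquad\Omega=\sum_{j\ge J_1}\delta_B\,|\langle T(u+h^*),V_B\rangle|.\tag{15}$$

Under $\mathbf E$, the $V_B$ with $j\ge J_1$ are uniform, independent of each other, and independent of $u$. The function $T(u+h^*-\rho_BV_B)$ has bounded norm, is independent of $V_B$, and lies within $C\rho_B^\alpha$ of $T(u+h^*)$. Hence (4) and Minkowski's inequality give

$$(\mathbf E\Omega^2)^{1/2}\le C\sum_{j\ge J_1}\delta_B\big(d_B^{-1/2}+\rho_B^\alpha\big).$$

For each of the at most $\lambda$ blocks with $J_1\le j<J_3$,

$$\delta_Bd_B^{-1/2}\le\lambda N^{-1/2}2^{-J_1/4},\qquad\delta_B\rho_B^\alpha\le b_B^s+l^2N^{-1/2}\rho_B^\alpha\le\lambda\eta^s+\lambda N^{-1/2}2^{-J_1r\alpha}.$$

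The remaining blocks contribute at most

$$C\sum_{j\ge J_3}j^2\big(2^{-j(r+1/2)}+2^{-jrs}\big)\le\lambda\big(N^{-(2r+1)/(4r+1)}+\eta^s\big),$$

where the sum runs over levels. By (11), $\mathbf E\Omega^2\le CN^{-1-c}$. The lemma follows from (14) and (15) with $\Delta'_l=CNE_f\Omega^2+CN^{-c}$. This function of $U$ does not depend on the coupling. $\square$

**Proof of Lemma 3.** The pairs $(U_B,V_B)$ with $j\ge J_1$ are independent of each other and of $u$. The law of each pair is unchanged when the same orthogonal transformation of $H_B$ is applied to both members. The orthogonal group acts transitively on orthonormal pairs, so

$$V_B=U_B\cos\theta_B+U_B'\sin\theta_B,$$

where $(U_B,U'_B)$ is a uniformly distributed orthonormal pair, independent of the angle $\theta_B\in(0,\pi)$.

For $j<J_2$ we have

$$\rho_B\theta_B\le\frac\pi2\rho_B\|U_B-V_B\|\le\pi\|Y_B^*-\rho_BU_B\|=\pi\sqrt v\,\|\xi_B\| .$$

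For $j\ge J_2$ we have $\rho_B^2\le L^22^{-2jr}\le Cd_B/N$. In both cases,

$$\mathbf E(\rho_B\theta_B)^4\le C(d_B/N)^2.\tag{16}$$

Write $\Lambda(u+h^*)-\Lambda(u+h)=D_0+D_1-D_2$, where

$$D_1=\sum_{j\ge J_1}\rho_B\sin\theta_B\,\langle T(u),U_B'\rangle,\qquad D_2=\sum_{j\ge J_1}\rho_B(1-\cos\theta_B)\,\langle T(u),U_B\rangle .$$

Thus $D_1-D_2=\langle T(u),h^*-h\rangle$, and $D_0$ is the nonlinear part.

To bound $D_0$, we rotate all blocks simultaneously. For $0\le t\le1$ put

$$U_B(t)=U_B\cos t\theta_B+U_B'\sin t\theta_B,\qquad U_B'(t)=-U_B\sin t\theta_B+U_B'\cos t\theta_B,$$

and let $h_t=\sum_{j\ge J_1}\rho_BU_B(t)$ and $w_t=T(u+h_t)-T(u)$. The path $h_t$ is continuously differentiable in $L_2$ and joins $h$ to $h^*$. Hence

$$D_0=\int_0^1\sum_{j\ge J_1}\rho_B\theta_B\,\langle w_t,U_B'(t)\rangle\,dt .$$

For fixed $t$, the pairs $(U_B(t),U_B'(t))$ are again independent uniform orthonormal pairs, independent of the angles and of $u$. In particular, $w_t$ is independent of the angles.

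Condition on $u$, the angles and all the $U_B(t)$. The $U'_B(t)$ are then independent and uniform on the unit spheres of subspaces of dimension $d_B-1$, so the cross terms in the square of the integrand have mean zero. By (16) and $\|h_t\|\le C2^{-J_1r}$,

$$\mathbf ED_0^2\le\int_0^1\sum_{j\ge J_1}\frac{\mathbf E(\rho_B\theta_B)^2}{d_B-1}\,\mathbf E\|(w_t)_B\|^2dt\le\frac CN\int_0^1\mathbf E\|w_t\|^2dt\le CN^{-1-c}.$$

In the same way, conditioning on $U$ and the angles gives

$$E_fD_1^2\le CN^{-1}\|Q_{J_1}T(u)\|^2.$$

For $D_2$, the inequality $1-\cos\theta\le\min(2,\theta^2/2)$ and (16) give

$$\mathbf E\rho_B^2(1-\cos\theta_B)^2\le C\,\frac{d_B}N\,\tau(N\rho_B^2/d_B).$$

Conditioning on $u$ and the angles and using (4), we obtain

$$N\mathbf ED_2^2\le C\sum_{j\ge J_1}\tau(N\rho_B^2/d_B)\,\mathbf E\|T(u)_B\|^2 .$$

Finally, $\|T(u)-T(f)\|\le CN^{-c}$ and $\tau\le1$. So in the bounds for $NE_fD_1^2$ and $N\mathbf ED_2^2$ we may replace $T(u)$ by $T(f)$, at the cost of a constant factor and a term $CN^{-c}$. Taking $\Delta_l''=CNE_f(D_0^2+D_2^2)+CN^{-c}$ completes the proof of the lemma and of Theorem 1. $\square$

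**Proof of Theorem 2.** Choose $r'>r$ for which the assumed strict inequality still holds. In both cases $r'<r_0$. Let $I$ be a bounded interval containing the supports of all functions in the spaces $H_{(j,0)}$. Take an infinitely differentiable, compactly supported density $g\le M/2$ that equals a constant $g_0>0$ on $I$.

Let $U_j$ be distributed as $U_{(j,0)}$ conditioned on $\|U_{(j,0)}\|_\infty\le C_0\sqrt j$, independently for $j\ge2$. By (5), all these conditions together have probability at least $1/2$. Put $\rho_j=c_02^{-jr'}$, with $c_0$ so small that $C_0\sum\sqrt j\rho_j\le g_0/2$. For $\omega_j\in\{0,1\}$, the function

$$f=g+\sum_j\omega_j\rho_jU_j$$

belongs to $\mathcal D$ and is at least $g_0/2$ on $I$. The wavelet coefficients of $f-g$ are $O(\sqrt j\,2^{-j(r'+1/2)})$, so $f\in W_2^r(L)\cap W_\infty^r(L)$ for some $L$.

Let $f^{(j)}$ be $f$ with the $j$th term omitted. Let $\ell_{U_j}$ be the likelihood ratio of $n$ observations from $f^{(j)}+\rho_jU_j$ with respect to $f^{(j)}$. For any two values $U_j,U_j'$,

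$$E_{f^{(j)}}\,\ell_{U_j}\ell_{U'_j}=\Big(1+\rho_j^2\int_I\frac{U_jU_j'}{f^{(j)}}\Big)^n\le\exp\Big\{n\rho_j^2\int_I\frac{U_jU_j'}{f^{(j)}}\Big\}.\tag{17}$$

We also use the fact that, on any Hilbert space, $\|x\|^s$ has the derivative $s\|x\|^{\alpha-1}x$, which is Hölder of index $\alpha$ with a constant depending only on $\alpha$.

(i) Put $\Lambda(x)=\sum_{j\ge2}j^{-1}\|x_{(j,0)}\|^s$. The derivatives of the terms are orthogonal and $\sum j^{-2}<\infty$, so A1 holds. Since $g$ is constant on $I$, we have $\Lambda(f)=\sum_j\omega_j\rho_j^s/j$.

Let the $\omega_j$ be independent and uniform on $\{0,1\}$, and let $n_j=\lceil2^{j/2}\rho_j^{-2}\rceil$. Fix all terms of $f$ but the $j$th, and average (17) over independent $U_j,U_j'$. By (4), the likelihood ratio of the mixture $\omega_j=1$ against $\omega_j=0$ has second moment at most

$$4\exp\{Cn_j^2\rho_j^42^{-j}\}\le K,$$

where $K$ is a constant. Hence every test between the two has sum of errors at least $1/(2K)$. Under the joint law of $\omega$, $U$ and the data, this gives

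$$P\big\{|\hat\Lambda_{n_j}-\Lambda(f)|\ge\rho_j^s/(2j)\big\}\ge1/(4K).$$

But $\sqrt{n_j}\,\rho_j^s/j\ge2^{j/4}\rho_j^\alpha/j\to\infty$, because $r'\alpha<1/4$. If $\sqrt n(\hat\Lambda_n-\Lambda(f))$ were bounded in probability for every $\omega$ and almost all $U$, the last probability would tend to zero by dominated convergence. So boundedness fails, for some $\omega$, on a set of $U$ of positive probability. The admissible law with amplitudes $\omega_j\rho_j$ has the required property.

(ii) Let $\omega_j=1$ if $j$ is a power of $2$, and $\omega_j=0$ otherwise. From now on $j$ runs over the powers of $2$. Suppose that $\sqrt n(\Lambda(\check f_n)-\Lambda(f))$ is bounded in probability for every such $f$ and every $\Lambda$ satisfying A1. Put

$$n_j=\lceil\sqrt j\,\rho_j^{-2}\rceil,\qquad z_j=\check f_{n_j}-f.$$

First apply the supposition to the linear functional with derivative $T_e=\sum_je_jj^{-1/8}U_j$, where the $e_j$ are independent random signs. The series converges in $L_2$. Since $\sqrt{n_j}\,j^{-1/8}\rho_j\to\infty$, dominated convergence shows that

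$$|\langle T_e,z_j\rangle|\le j^{-1/8}\rho_j/2$$

with joint probability tending to one. The same holds with $e_j$ reversed, because the signs are independent of $(U,z_j)$. By subtraction, $|\langle U_j,z_j\rangle|\le\rho_j/2$ with probability tending to one.

Next apply the supposition to $\Lambda(x)=\|x-f\|^s$. It gives $\|z_j\|\le jn_j^{-1/(2s)}$ with probability tending to one. Thus, with $y_j=\check f_{n_j}-f^{(j)}=z_j+\rho_jU_j$, the event

$$A_j=\big\{\langle U_j,y_j\rangle\ge\rho_j/2,\ \ \|y_j\|\le2jn_j^{-1/(2s)}\big\}$$

satisfies $P(A_j)\to1$.

Let $P_0$ be the joint law under which the data are drawn from $f^{(j)}$ instead of $f$. Under $P_0$, the vector $U_j$ is independent of $y_j$. By (4) and Chebyshev's inequality,

$$P_0(A_j)\le Cj^2n_j^{-1/s}2^{-j}\rho_j^{-2}\le Cj^22^{-j(1-2r'\alpha/s)} .$$

Here $2r'\alpha<s$. By the Cauchy–Schwarz inequality and (17) with $U_j'=U_j$,

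$$P(A_j)^2\le P_0(A_j)\,e^{C\sqrt j}\to0 .$$

This contradiction proves the theorem. $\square$

**3. Discussion.** We now place Theorems 1 and 2 among earlier results.

Theorem 1(i) gives for the estimator (6) what Goldstein and Khas'minskii [8] prove for the kernel estimator. Their theorem needs smoothness above $(1+\alpha)/(2\alpha)$. Theorem 1(ii) admits a component of any smoothness above $1/(4\alpha)$, for almost all directions of its blocks, and does not use A4.

As an example, let the coefficients of the rough part in block $B$ be independent centered normal variables with an unknown common variance $\gamma_B^2$, where $\sum_m\gamma_{(j,m)}^2\le C2^{-j(2r+1)}$. Given the block norms, the law of $f$ is almost surely admissible. So under A1 and A3, (7) holds almost surely on the event $f\in\mathcal D$. For $r=1/2$, the smoothness of a Brownian path, this covers every $\alpha\in(1/2,1]$. The conditions of [8] and [10] then hold for no $\alpha\le1$.

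The closest general results are those of Khas'minskii and Ibragimov [10] and, in white noise, of Ibragimov, Nemirovskii and Khas'minskii [11]. They require $\alpha>1/(2r)$, and Nemirovskii [17] proved the corresponding lower bound. The recent bias reduction theory [13], [12], [6] requires $1+\alpha>1/(1-a)$ in effective dimension $n^a$. At $a=1/(2r+1)$ this is again $\alpha>1/(2r)$. These results concern the worst-case parameter. Theorem 1(ii) passes their threshold by excluding a null set, and it does not assert uniform efficiency over a ball of $W_2^r$.

For $\int f^2$, Bickel and Ritov [2] found the threshold $r=1/4$. Birgé and Massart [4] and Laurent [14] treat integral functionals with smooth integrands by corrections of higher order, and $S_B$ is the projection $U$-statistic used in [14]. With $\alpha=1$, Theorem 1(ii) reaches $r>1/4$, outside a null set, for every functional with Lipschitz derivative. It needs neither an integral form nor a correction.

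Bickel and Ritov [3] asked when one density estimator can be plugged into many functionals, and showed that rate-optimal estimators cannot serve all bounded linear functionals uniformly. Theorem 2(ii) is a result of this kind. Its proof uses a change of measure, in the spirit of the bias-variance inequalities of Low [16]. The proof of Theorem 2(i) follows the multiscale mixture method of Ritov and Bickel [19].

Several other ideas are borrowed. Shrinking by the square root of the usual factor, so that an estimate has the same spread as its target, is the principle of constrained Bayes estimation [15] and of covariance-matching kriging [1]. The rotation in Lemma 3 is a spherical form of the Maurey–Pisier argument [18]. Randomizing a function in order to pass a critical regularity is familiar from other fields; see, for instance, [5]. What is added here is that norm matching yields full efficiency for general nonlinear functionals with unknown amplitudes, together with the threshold $1/(4r)$.

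The admissible laws depend on the chosen basis and blocks. Theorem 1(ii) is empty for a law with $\mu(\mathcal D)=0$, which can happen when rotated blocks overlap zeros of the density. The boundary cases $\alpha=1/(4r)$ in Theorem 2(i) and $\alpha(2r-1)=1$ in Theorem 2(ii) are not settled here.
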